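# Two Arms and Costly Full-Feedback: A Fourth-Root Law for Bandit Learning With Switching Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study adversarial bandit learning in which the player holds $M\ge2$ of $K$ arms, pays $\beta_1$ for each arm she loads, and can buy the losses of all arms in a time-slot for $\beta_2$. Shi, Lin and Jiao showed that $O(\sqrt T)$ regret is attainable here without buying any feedback, with a bound that grows as $\sqrt{\beta_1}$. We determine the minimax regret for all $K$, $M$, $T$, $\beta_1$ and $\beta_2$, up to a factor $O(\min\{K/M,\ln (eT)\}^{1/4}\ln K)$. For fixed $K$, it is
$$\Theta\Big(\beta_1+\sqrt T+\big(\beta_1\min\{\beta_1,\beta_2\}\big)^{1/4}\sqrt T\Big).$$
Thus, combining bought feedback with feedback from the held arms can be polynomially better than using either alone. Our algorithm buys feedback to decide when to switch and to correct large estimation errors. Our lower bound hides a small advantage in one arm during one time window.

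## KEYWORDS

Bandit learning, switching costs, costly full-feedback, minimax regret

## 1 INTRODUCTION

An edge server can store only a few of the machine-learning models available in the cloud. It evaluates the stored models for free. To learn about any other model, it must either download that model or upload a data sample for evaluation. A download is often far more expensive than an upload, so we would like to know how the two should be combined.

With room for one model, this is bandit learning with switching costs. Its minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$ [2, 8], and the logarithmic factor was recently settled in [11]. Free full-feedback restores the $\sqrt T$ rate [1, 12]. Budgets of extra observations [7] and feedback graphs [4] have also been characterized. All of these works charge for every change of the played arm. Without switching costs, observing $M$ arms per slot gives regret $\tilde\Theta(\sqrt{KT/M})$ [14] (see also [17] on limited subscriptions), and learning only from bought feedback gives the rate $T^{2/3}$ [5].

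The closest work is that of Shi, Lin and Jiao [15], who introduced our model. For $M\ge2$ and large $T$, their main theorem bounds the regret of their algorithm ROW by
$$O\Big(\tfrac KM\sqrt{(1+b)T\ln K}+b\Big),\qquad b\triangleq\beta_1\min\{M,K-M\}.\tag{1}$$
ROW never buys feedback, and (1) was shown to be optimal only in $T$. *This leaves open whether costly full-feedback helps when $M\ge2$, and how the optimal regret depends jointly on the two costs.*

We answer both questions (Theorem 2.1). For $M\le K/2$, the minimax regret is, up to logarithmic factors,
$$M\beta_1+\sqrt T+\min\Big\{T,\ \ \beta_2^{1/3}T^{2/3},\ \ \sqrt{KT/M}+\big(K\beta_1\min\{K\beta_1,\beta_2\}\big)^{1/4}\sqrt T\Big\}.$$
Our main contribution is the fourth-root term, in both the upper and the lower bound. To our knowledge, it has not appeared before. For example, let $K=3$, $M=2$, $\beta_1=\sqrt T$ and $\beta_2=1$. Then (1) is of order $T^{3/4}$, and no algorithm does better without buying feedback. Bought feedback alone gives $T^{2/3}$. The minimax regret is $\Theta(T^{5/8})$.

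We keep three devices from [15]: primary and secondary choices, estimates based on loss differences (see also [16]), and fast adaptation inside an episode to pay for the variance of those estimates. The last principle also drives [4] and [11], and our pair-sampling rule resembles that of [11]. We further use two-level weights in the spirit of [6], and a trend-following rule in the spirit of [13]. The new ingredients are the alarms and audits of Sec. 4.1.

## 2 PROBLEM FORMULATION

### 2.1 Bandit Learning With Two Kinds of Costs

We use the model of [15]. Let $2\le M<K$, $T\ge1$ and $\beta_1,\beta_2>0$. An adversary fixes all losses $l_k(t)\in[0,1]$ in advance. In slot $t$, the player holds a set $\mathcal M(t)$ of $M$ arms and picks an active arm $\mathrm k(t)\in\mathcal M(t)$. She observes the losses of the held arms. She may then buy the remaining losses of that slot, which we record as $z(t)=1$. With $\mathcal M(0)=\emptyset$, her cost is
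$$\mathrm{Cost}=\sum_{t=1}^T\Big(l_{\mathrm k(t)}(t)+\beta_1|\mathcal M(t)\setminus\mathcal M(t-1)|+\beta_2z(t)\Big).$$

### 2.2 Performance Metric and Main Result

The regret of an algorithm $\pi$ and the minimax regret are
$$R^\pi=\sup_{l}\Big\{\mathbb E_\pi[\mathrm{Cost}]-\min_k\sum_{t=1}^Tl_k(t)-\beta_1\Big\},\qquad R^*=\inf_\pi R^\pi .$$
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write
$$u=\frac{K-M}{K},\qquad B=(K-M)\beta_1,\qquad \gamma=\min\Big\{\frac KM,\ \ln(eT)\Big\},$$
$$\mathcal R=M\beta_1+\sqrt T+\min\Big\{uT,\ \ \beta_2^{1/3}(uT)^{2/3},\ \ \sqrt{KT/M}+\big(B\min\{B,\beta_2\}\big)^{1/4}\sqrt{uT}\Big\}.$$

**Theorem 2.1.** *For all $2\le M<K$, $T\ge1$ and $\beta_1,\beta_2>0$,*
$$c\,\mathcal R\ \le\ R^*\ \le\ C\gamma^{1/4}\ln K\cdot\mathcal R .$$

We make two observations.

(i) The threshold for the feedback cost is $B$, the cost of loading every missing arm once. When $\beta_2\ge B$, the last term of $\mathcal R$ is $\sqrt{BuT}$. When $\beta_2<B$, the cost $B$ in this expression is replaced by the geometric mean $\sqrt{B\beta_2}$.

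(ii) For fixed $K$, the bounds match up to constants, uniformly in $T$, $\beta_1$ and $\beta_2$. The formula in the abstract follows because $\sqrt{\beta_1T}\le\beta_1+T$ and $(\beta_1\beta_2)^{1/4}\sqrt T\le\beta_1+\beta_2^{1/3}T^{2/3}$.

## 3 A LOWER BOUND ON THE REGRET

**Theorem 3.1.** *Every algorithm $\pi$ has $R^\pi\ge c\mathcal R$.*

Write $R=R^\pi$. Let $N^{\rm s}$ count the loads after the first slot, and let $N^{\rm f}$ count the purchases. Let $\mathcal P_0$ be the law under which all losses are independent fair bits. Running $\pi$ under $\mathcal P_0$ shows that
$$R\ge(M-1)\beta_1+\sqrt T/5+\beta_1\mathbb E_0N^{\rm s}+\beta_2\mathbb E_0N^{\rm f}.\tag{2}$$
A low-regret algorithm can therefore afford few loads and few purchases. Two adversaries exploit this.

### 3.1 The Stationary Adversary

The first adversary makes one arm slightly better at all times. This argument is standard [3, 5, 14].

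**Lemma 3.2.** $R\ge c\min\{T,\ \beta_2^{1/3}T^{2/3},\ \sqrt{KT/M}\}$.

### 3.2 The Hidden Window Adversary

The second adversary cuts time into about $R/B$ windows. In a typical window, the player cannot afford to load all the missing arms, and she makes only about $B/\beta_2$ purchases. An advantage of about $\sqrt{\beta_2/B}$ per slot, given to one missing arm in one window, then goes unnoticed.

**Lemma 3.3.** $R\ge c\min\{uT,\ \beta_2^{1/3}(uT)^{2/3},\ \sqrt{BuT},\ (B\beta_2)^{1/4}\sqrt{uT}\}$.

Appendix A proves (2) and both lemmas. Adding the three bounds proves Theorem 3.1, because $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for $x,y,z\ge0$.

## 4 THE POWER OF COSTLY FULL-FEEDBACK

### 4.1 Online Learning With Alarms and Audits (OLAA)

OLAA runs in episodes and holds two groups of arms in each. We first explain its three ideas informally. The parameter $h$ is the largest loss difference that it estimates from the held arms alone.

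**Idea 1: Use bought feedback to end episodes.** An unwatched loss difference can reach $h$ in $h$ slots, which forces short episodes. However, buying feedback at a rate of about $\tau/h^2$ tracks all differences to accuracy $h$ for $\tau$ slots. OLAA keeps its arms for $\tau$ slots unless this tracking raises an alarm. For fixed $K$, the regret is then about
$$h+T/h+\beta_1T/\tau+\beta_2T\tau/h^2 .$$
Optimizing over $\tau$ and $h$ produces the fourth root.

**Idea 2: Make alarms pay for themselves.** The adversary could trigger alarms very often. Inside an episode, OLAA therefore shifts toward the secondary group as that group gains on the primary group. A correct alarm then implies an expected saving that covers the next switch. Groups of very small weight would save too little, so they never serve as the primary group.

**Idea 3: Audit at a random resolution.** With $V$ groups, tracking at accuracy $h$ in every episode is wasteful. OLAA can raise the alarm level to about $Vh$ and clip its estimates at $h$. It recovers the clipped part by comparing each difference with a random threshold $U$, a device related to threshold sampling [9]. The comparison needs accuracy only proportional to $U$, so expensive comparisons are rare.

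We now define the components.

*Groups.* If $M\le2K/3$, use $V=\lceil K/\lfloor M/2\rfloor\rceil$ nonempty groups of size at most $\lfloor M/2\rfloor$. Otherwise use $V=4$ groups, three of size $K-M$ and one containing the rest. Assign the arms to the groups $\mathcal K_1,\dots,\mathcal K_V$ uniformly at random, subject to these sizes. Any two groups together have at most $M$ arms. Appendix B checks that
$$V\le\frac{4K}M,\qquad Vb\le8B,\qquad \sum_g\frac{|\mathcal K_g|}{K}\ln\frac K{|\mathcal K_g|}\le6u\ln K.\tag{3}$$

*Weights.* OLAA keeps a distribution $p$ on the groups and a distribution $\nu_g$ on each $\mathcal K_g$. Both change only between episodes. Group $g$ is *heavy* if $p_g\ge1/(4V)$ and *light* otherwise. Let $\rho$ be $p$ conditioned on the heavy groups, and let $\mu_g=\rho_g/2+1/(2V)$. Set $\kappa_g=0$ for heavy $g$ and $\kappa_g=p_g/\mu_g<1/2$ for light $g$. Define
$$\psi_g(x)=\int_0^x\min\{1,(\kappa_g+y/h)_+\}\,dy,\qquad \phi(x)=\int_0^x\min\{1,y_+/h\}\,dy .$$
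We write $[x]_h$ for $x$ clipped to $[-h,h]$.

*Loss differences.* Within an episode, time $t$ is counted from its start. Let $\bar\tau$ be the smaller of $\tau$ and the number of remaining slots. For $0\le t\le\bar\tau$, let $L_k(t)$ be the loss of arm $k$ over the first $t$ slots, and put
$$S_g(t)=-\frac1\lambda\ln\sum_{k\in\mathcal K_g}\nu_g(k)e^{-\lambda L_k(t)},\qquad D_{ag}(t)=S_a(t)-S_g(t),\qquad Z(t)=\max_{a\text{ heavy}}\max_gD_{ag}(t).\tag{4}$$
The increments of $S_g$ lie in $[0,1]$, and $S_g$ is $1$-Lipschitz in $L$ for the maximum norm.

*Probes.* An $(\alpha,\delta)$-*probe* estimates $L$ as follows. If $\alpha\ge\tau$, it buys nothing and reports $0$. Otherwise, it buys each slot independently with probability
$$q=\min\{1,\ 4\tau\alpha^{-2}\ln(2K/\delta)\},$$
and reports the sum of the loss vectors it has bought, divided by $q$. Its coins are drawn for all $\bar\tau$ slots, but purchases stop when the episode ends.

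---

**Algorithm 1** Online Learning With Alarms and Audits (OLAA)

**Parameters:** $h\ge4$, $\Lambda\in\{h,Vh\}$ and an integer $\tau\ge1$. Set $\eta=\frac1{200Vh}$, $\lambda=4\sqrt{\frac{V\ln K}T}$, $\delta_0=\frac{2^{-14}}V$ and $\delta_1=\frac1{KT}$.

**Initialization:** $p_g=|\mathcal K_g|/K$, and each $\nu_g$ is uniform.

Repeat the following episode, with fresh independent randomness, until time runs out.

*Step 1.* Draw the primary group $\mathsf a\sim\rho$. Toss a fair coin. Draw the secondary group $\mathsf s$ uniformly on heads and from $\rho$ on tails, so that $\mathsf s\sim\mu$. Hold $M$ arms that include both groups.

*Step 2.* Start the *alarm*, a $(\Lambda/8,\delta_0)$-probe. Draw $U$ uniformly from $[0,\Lambda]$. If $U>h$, also start the *audit*, a $(U/400,\delta_1)$-probe. Substituting their reports for $L$ in (4) defines $\tilde Z$ for the alarm and $\check D$ for the audit.

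*Step 3.* In slot $t$, use group $g=\mathsf s$ with probability $\psi_{\mathsf s}'(D_{\mathsf{as}}(t-1))$, and group $g=\mathsf a$ otherwise. Activate $k\in\mathcal K_g$ with probability proportional to $\nu_g(k)e^{-\lambda L_k(t-1)}$. End the episode after the first slot $\sigma$ with $\tilde Z(\sigma)\ge\Lambda/2$ or $\sigma=\bar\tau$.

*Step 4.* For each group $g$, set
$$X_g=\frac{\mathbf 1_{\{\mathsf s=g\}}}{\mu_g}[D_{\mathsf ag}(\sigma)]_h,\qquad 
Y_g=\begin{cases}\Lambda&\text{if }U>h\text{ and }\check D_{\mathsf ag}(\sigma)>0.995U,\\-\Lambda&\text{if }U>h,\ g\text{ is heavy and }\check D_{\mathsf ag}(\sigma)<-1.005U,\\0&\text{otherwise.}\end{cases}$$
Replace $p$ by $p^+_g\propto p_ge^{\eta(X_g+Y_g)}$. If the coin showed heads, replace $\nu_{\mathsf s}$ by $\nu^+_{\mathsf s}(k)\propto\nu_{\mathsf s}(k)e^{-\lambda L_k(\sigma)}$.

---

### 4.2 Regret Analysis

**Theorem 4.1.** *Let $\Gamma=\gamma\ln K$. If $T\ge V\ln K$, then OLAA with the parameters of Appendix G has regret at most*
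$$C\Big(M\beta_1+\sqrt{\tfrac KMT\ln K}+\min\Big\{\sqrt{BuT\ln K},\ \ (B\beta_2\Gamma)^{1/4}\sqrt{uT\ln K}+B\Gamma\Big\}\Big).\tag{5}$$
*If $T<V\ln K$, then never switching and never buying attains (5).*

Since $B\le bK/M$, the first option in (5) already reduces the coefficient of $\sqrt T$ in (1) by a factor of order $\sqrt{K/M}$. The second option gives the fourth-root law.

Until Sec. 4.2.4, we fix an episode and condition on the partition and all earlier episodes. The paths in (4) are then deterministic. The length $\sigma$ depends only on the alarm's coins, so it is independent of Step 1, of $U$ and of the audit's coins. We write $\mathbb E_\sigma$ for expectation conditioned also on the alarm's coins. A path with no time argument is evaluated at $\sigma$. Define the *saving* and the *overshoot* by
$$G=\sum_{a,g}\rho_a\mu_g\phi(D_{ag}),\qquad\omega=(Z-\Lambda)_+ .$$

#### 4.2.1 Inside each episode

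We first bound the error of a probe and the loss incurred in Step 3. The proofs are in Appendices B and C.

**Lemma 4.2.** *Let $N$ be the largest error of an $(\alpha,\delta)$-probe over all arms and all $t\le\bar\tau$. Then $\Pr\{N>x\alpha\}\le\delta^x$ for all $x\ge1$.*

**Lemma 4.3.** *The total loss of the active arms in the episode satisfies*
$$\mathbb E_\sigma[\mathrm{Loss}]\le\sum_a\rho_aS_a-\sum_{a,g}\rho_a\mu_g\psi_g(D_{ag})+\sigma\Big(\frac1{2h}+\frac\lambda8\Big).$$

#### 4.2.2 Relating the loss to the weights

The estimate $X_g+Y_g$ is biased. However, it hardly underestimates $D_{\mathsf ag}$, and the saving covers both its upward bias and its second moment.

**Lemma 4.4.** *Fix a heavy group $a$ and any group $g$, and let $D=D_{ag}$. Then*
$$\mathbb E_\sigma[X_g+Y_g\mid\mathsf a=a]\ge D-\omega-2\Lambda\delta_1,\tag{6}$$
$$\mathbb E_\sigma[X_g+Y_g+2\eta(X_g^2+Y_g^2)\mid\mathsf a=a]\le J_{ag}+\omega+2\Lambda\delta_1,\tag{7}$$
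*where $J_{ag}=D+\phi(|D|)/8$ if $g$ is heavy or $D\ge0$, and $J_{ag}=[D]_h+[D]_h^2/(2h)$ otherwise.*

**Lemma 4.5.** *For every group $g^*$,*
$$\mathbb E_\sigma[\mathrm{Loss}]-S_{g^*}\le\frac1\eta\mathbb E_\sigma\ln\frac{p^+_{g^*}}{p_{g^*}}-\Big(\frac G4-2\omega\Big)+4\Lambda\delta_1+\sigma\Big(\frac1{2h}+\frac\lambda8\Big).$$

The proofs are in Appendices D and E.

#### 4.2.3 Relating the saving to the switching cost

Let $P=\Pr\{Z(\sigma)\ge\Lambda/4\}$. The next lemma, proved in Appendix F, makes Idea 2 precise.

**Lemma 4.6.** *We have $\mathbb E[G/4-2\omega]\ge2^{-14}\Lambda P/V$ and $1\le2P+2\Pr\{\sigma=\bar\tau\}$.*

The failure probability $\delta_0$ of the alarm does not depend on $T$. This is why no $\ln T$ factor is lost when $K$ is fixed.

#### 4.2.4 The final regret

Suppose that $\Lambda\ge2^{15}Vb$ or $\tau\le\Lambda/8$. Let $\bar q$ be the sum of the purchase rates of the two probes, averaged over $U$. Summing over the episodes gives
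$$R^{\rm OLAA}\le C\Big(M\beta_1+\sqrt{VT\ln K}+uVh\ln K+\frac Th+\frac{bT}\tau\Big)+\beta_2\bar qT.\tag{8}$$
Appendix G proves (8) and derives Theorem 4.1 from it.

### 4.3 Matching the Lower Bound

When even one pass through the arms is too expensive, the player should learn from bought feedback alone. Appendix H proves the following bound for this case.

**Lemma 4.7.** $R^*\le C\big(M\beta_1+\beta_1\ln K+\sqrt{T\ln K}+(\beta_2\ln K)^{1/3}T^{2/3}\big)$.

*Proof of Theorem 2.1.* The lower bound is Theorem 3.1. For the upper bound, let
$$A=M\beta_1+\sqrt T,\qquad Q=\beta_2^{1/3}(uT)^{2/3},\qquad W=(B\beta_2)^{1/4}\sqrt{uT}=B^{1/4}Q^{3/4}.$$
It suffices to prove the following four bounds.

(a) $R^*\le C(A+uT)\ln K$. Hold a uniformly random set of $M$ arms forever and run Hedge [10], whose regret against the best held arm is $O(\sqrt{T\ln M})$. The best arm is missing with probability $u$.

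(b) $R^*\le C(A+Q)\ln K$. If $M\le2K/3$, then $u\ge1/3$ and Lemma 4.7 applies. Otherwise $\gamma\le K/M\le3/2$, $B\le M\beta_1$ and $W\le B+Q$, so the second option in (5) applies.

(c) $R^*\le C(A+\sqrt{KT/M}+\sqrt{BuT})\ln K$. This follows from the first option in (5).

(d) $R^*\le C(A+\sqrt{KT/M}+\gamma^{1/4}W)\ln K$. If $B\gamma\le Q$, then $B\gamma\le\gamma^{1/4}W$ and the second option in (5) applies. Otherwise $Q\le\gamma^{1/4}W$ and (b) applies. □

## 5 CONCLUSION

We characterized the minimax regret with $M\ge2$ held arms at all switching and feedback costs. Bought feedback is unnecessary for the $\sqrt T$ rate, but it can lower the coefficient of $\sqrt T$ from $\sqrt{\beta_1}$ to $(\beta_1\beta_2)^{1/4}$. Our bounds match up to constants for fixed $K$. For growing $K$, the gap $\gamma^{1/4}\ln K$ remains open. We assumed an oblivious adversary and a known horizon, and we did not optimize constants.

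## A PROOFS OF (2), LEMMA 3.2 AND LEMMA 3.3

### A.1 Proof of (2)

Under $\mathcal P_0$, the player's expected loss is $T/2$. Let $\Delta$ be the difference between the total losses of arms 1 and 2. Then $\mathbb E_0\Delta^2=T/2$ and $\mathbb E_0\Delta^4\le3T^2/4$. By Hölder's inequality,
$$\mathbb E_0|\Delta|\ge(\mathbb E_0\Delta^2)^{3/2}(\mathbb E_0\Delta^4)^{-1/2}\ge0.4\sqrt T .$$
Hence the best arm has expected loss at most $T/2-\sqrt T/5$. Adding the switching and feedback costs gives (2). □

### A.2 Proof of Lemma 3.2

Let $m=MT/K+R/\beta_2$ and $\epsilon=\frac15\min\{1,m^{-1/2}\}$. Let $\mathcal P_k$ differ from $\mathcal P_0$ only in that the bits of arm $k$ have mean $1/2-\epsilon$.

Let $O_k$ count the observed losses of arm $k$. By (2), $\frac1K\sum_k\mathbb E_0O_k\le m$. By the chain rule, the laws of the transcript satisfy $D_{\rm KL}(\mathcal P_0\|\mathcal P_k)\le4\epsilon^2\mathbb E_0O_k$.

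Consider the expected number of slots in which $k$ is active under $\mathcal P_k$. By Pinsker's and Jensen's inequalities, its average over $k$ is at most $T/K+T\sqrt{2\epsilon^2m}\le2T/3$, since $K\ge3$. Thus $R\ge\epsilon T/3$, and so
$$15R\ge\min\Big\{T,\ \sqrt{KT/(2M)},\ T\sqrt{\beta_2/(2R)}\Big\}.$$
Solving for $R$ proves the lemma. □

### A.3 Proof of Lemma 3.3

Let $n=\lceil4R/B\rceil$. If $n>T$, then $R>BT/4$. Since $R\ge1/5$, this gives $R^2\ge BT/20$, and we are done. Otherwise, take $n$ disjoint windows of $w=\lfloor T/n\rfloor\ge T/(2n)$ consecutive slots. Set
$$m=\frac{4R}{n\beta_2},\qquad\epsilon=\frac1{10}\min\{1,m^{-1/2}\}.$$
By (2), $\mathbb E_0N^{\rm s}\le n(K-M)/4$ and $\mathbb E_0N^{\rm f}\le nm/4$.

Let $A_{kj}$ be the event that arm $k$ is not held in the first slot of window $j$. Let $E_{kj}\subseteq A_{kj}$ be the event that $k$ is never held in window $j$ and that at most $m$ purchases occur in that window.

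Exactly $n(K-M)$ of the events $A_{kj}$ occur. Each load accounts for at most one pair with $A_{kj}\setminus E_{kj}$. Each window with more than $m$ purchases accounts for at most $K-M$ such pairs. Therefore
$$\sum_{k,j}\mathcal P_0(E_{kj})\ge n(K-M)-\mathbb E_0N^{\rm s}-\frac{K-M}m\mathbb E_0N^{\rm f}\ge\frac{n(K-M)}2 .$$

Let $\mathcal P_{kj}$ differ from $\mathcal P_0$ only in that arm $k$ has mean $1/2-\epsilon$ in window $j$. Consider the first $\lfloor m\rfloor$ observed losses of arm $k$ in that window, or all of them if there are fewer. Let $\Xi$ be the product of a factor $1-2\epsilon$ for each observed one and a factor $1+2\epsilon$ for each observed zero. On $E_{kj}$, $\Xi$ is the likelihood ratio of the transcript up to the end of the window.

Under $\mathcal P_0$, each newly observed bit is fair given everything seen before it. Moreover, $A_{kj}$ is determined before any loss of window $j$ is seen. Conditioned on $A_{kj}$, the variable $\Xi$ therefore has mean $1$ and variance at most $(1+4\epsilon^2)^m-1\le e^{0.04}-1\le1/16$. Hence
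$$\mathcal P_{kj}(E_{kj})=\mathbb E_0[\Xi\mathbf 1_{E_{kj}}]\ge\mathcal P_0(E_{kj})-\tfrac14\mathcal P_0(A_{kj}).$$
Summing over the $nK$ pairs shows that $\mathcal P_{kj}(E_{kj})\ge u/4$ for some pair. Under that law, the expected regret against arm $k$ is at least $\epsilon wu/4$. Thus
$$80R\ge uT\min\Big\{\frac1n,\ \sqrt{\frac{\beta_2}{4Rn}}\Big\}.$$
If $n=1$, this gives $R\ge c\min\{uT,\beta_2^{1/3}(uT)^{2/3}\}$. If $n\ge2$, then $n\le8R/B$, and it gives $R^2\ge c\,uT\min\{B,\sqrt{B\beta_2}\}$. □

## B PROOFS OF (3) AND LEMMA 4.2

*Proof of (3).* The first bound follows from $\lfloor M/2\rfloor\ge M/3$. The second follows from $\frac KM\min\{M,K-M\}\le2(K-M)$.

For the third, if $M\le2K/3$, the sum is at most $\ln K\le3u\ln K$. Otherwise it equals
$$3u\ln\frac1u+(1-3u)\ln\frac1{1-3u}\le3u\ln K+3u\le6u\ln K.\qquad\square$$

*Proof of Lemma 4.2.* The claim is trivial if $\alpha\ge\tau$ or $q=1$. Otherwise, the error for one arm is a sum of independent centered increments $\xi_t$ with $|\xi_t|\le1/q$ and $\mathbb E\xi_t^2\le1/q$. For $\theta=q\alpha/(2\tau)\le q$, we have $\mathbb Ee^{\pm\theta\xi_t}\le e^{\theta^2/q}$.

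By Doob's maximal inequality, the error exceeds $x\alpha$ in a given direction at some time with probability at most
$$\exp(\tau\theta^2/q-\theta x\alpha)=\big(\delta/(2K)\big)^{2x-1}\le\delta^x/(2K).$$
A union bound over the arms and the two directions completes the proof. □

## C PROOF OF LEMMA 4.3

Fix $\mathsf a=a$ and $\mathsf s=g$, and write $D(t)=D_{ag}(t)$. By Hoeffding's lemma, using group $j$ in slot $t$ has expected loss at most $S_j(t)-S_j(t-1)+\lambda/8$. The expected loss in slot $t$ is therefore at most
$$S_a(t)-S_a(t-1)-\psi_g'(D(t-1))\big(D(t)-D(t-1)\big)+\lambda/8 .$$
Since $\psi_g'$ is $(1/h)$-Lipschitz and $|D(t)-D(t-1)|\le1$,
$$\psi_g'(D(t-1))\big(D(t)-D(t-1)\big)\ge\psi_g(D(t))-\psi_g(D(t-1))-\frac1{2h}.$$
Sum over $t\le\sigma$ and average over $(a,g)\sim\rho\times\mu$. □

## D PROOF OF LEMMA 4.4

All expectations below are conditioned as in the lemma. We have $\phi(x)=x^2/(2h)$ on $[0,h]$ and $\phi(x)=x-h/2$ for $x\ge h$. Hence $[x]_h^2\le2h\phi(|x|)$ for all $x$, and $x\le4\phi(x)$ for $x\ge h/2$. Since $\mu_g\ge1/(2V)$,
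$$\mathbb EX_g=[D]_h,\qquad 2\eta\,\mathbb EX_g^2\le\frac{[D]_h^2}{50h}\le0.04\,\phi(|D|).\tag{9}$$
Note that $D=[D]_h+(D-h)_+-(-D-h)_+$. Also $D\le Z$, and $|D|\le Z$ if $g$ is heavy.

Given any $U>h$, Lemma 4.2 shows that $|\check D_{ag}-D|\le0.005U$ with probability at least $1-\delta_1$. We call this event *success*.

*Proof of (6).* On success, $D>U$ implies $Y_g=\Lambda$, and $Y_g=-\Lambda$ implies $D<-U$. Since $U$ has density $1/\Lambda$,
$$\begin{aligned}\mathbb EY_g&\ge\int_h^\Lambda\big(\mathbf 1_{\{D>y\}}-\mathbf 1_{\{D<-y\}}\big)dy-2\Lambda\delta_1\\&\ge(D-h)_+-\omega-(-D-h)_+-2\Lambda\delta_1 .\end{aligned}$$
Adding $\mathbb EX_g$ gives (6).

*Proof of (7).* On success, $Y_g=\Lambda$ implies $D>0.99U$. Also on success, if $g$ is heavy and $D<-1.01U$, then $Y_g=-\Lambda$. Since $2\eta\Lambda\le0.01$,
$$\mathbb E[Y_g+2\eta Y_g^2]\le1.01I_+-0.99I_-+2\Lambda\delta_1,$$
where
$$I_+=\int_h^\Lambda\mathbf 1_{\{D>0.99y\}}dy,\qquad I_-=\mathbf 1_{\{g\text{ heavy}\}}\int_h^\Lambda\mathbf 1_{\{D<-1.01y\}}dy .$$
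There are three cases.

(i) Suppose $D\ge0$. Then $I_-=0$. If $D<h/2$, then $I_+=0$. Otherwise,
$$1.01I_+\le(D-h)_++0.021D\le(D-h)_++0.084\,\phi(D).$$

(ii) Suppose $D<0$ and $g$ is heavy. Then $I_+=0$. If $|D|\le h$, then $I_-=0$. Otherwise $0.99|D|-\omega-h\le I_-\le|D|$, so
$$-0.99I_-\le-(|D|-h)+0.02|D|+\omega\le-(|D|-h)+0.08\,\phi(|D|)+\omega .$$

(iii) Suppose $D<0$ and $g$ is light. Then $I_+=I_-=0$.

In each case, adding (9) gives (7), because $0.04+0.084<1/8$. □

## E PROOF OF LEMMA 4.5

We have $|\eta(X_g+Y_g)|\le3\eta Vh\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and $\ln(1+x)\le x$,
$$\frac1\eta\ln\frac{p^+_{g^*}}{p_{g^*}}\ge X_{g^*}+Y_{g^*}-\sum_gp_g\big(X_g+Y_g+2\eta(X_g^2+Y_g^2)\big).$$
Taking expectations and applying Lemma 4.4 gives
$$\sum_a\rho_aS_a-S_{g^*}\le\frac1\eta\mathbb E_\sigma\ln\frac{p^+_{g^*}}{p_{g^*}}+\sum_{a,g}\rho_ap_gJ_{ag}+2\omega+4\Lambda\delta_1 .$$
By Lemma 4.3, it remains to show that
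$$\sum_{a,g}\rho_a\big(p_gJ_{ag}-\mu_g\psi_g(D_{ag})\big)\le-G/4.\tag{10}$$

*Heavy groups.* On pairs of heavy groups, $\rho_ap_g$ is symmetric and $D_{ag}$ is antisymmetric. Also $\phi(|x|)=\phi(x)+\phi(-x)$ and $p_g\le\rho_g\le2\mu_g$. Summing over these pairs,
$$\sum\rho_ap_gJ_{ag}=\frac14\sum\rho_ap_g\phi(D_{ag})\le\frac12\sum\rho_a\mu_g\phi(D_{ag}).$$
Since $\psi_g=\phi$ for heavy $g$, these pairs contribute at most $-\frac12\sum\rho_a\mu_g\phi(D_{ag})$ to (10).

*Light groups.* Here $\mu_g\kappa_g=p_g$ and $\kappa_g<1/2$. Write $D=D_{ag}$.

For $x\ge0$, we have $\psi_g'(x)\ge\kappa_g+\phi'(x)/2$. So if $D\ge0$,
$$p_gJ_{ag}-\mu_g\psi_g(D)\le(p_g/8-\mu_g/2)\phi(D)\le-\mu_g\phi(D)/4 .$$

For $x\le0$, we have $\psi_g'(x)\le\kappa_g(1+x/h)_+$. So if $D<0$, integration gives $\mu_g\psi_g(D)\ge p_gJ_{ag}$, while $\phi(D)=0$.

Summing all contributions proves (10). □

## F PROOF OF LEMMA 4.6

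*Step 1: The saving.* Write $Z=S_{a'}-S_{g'}$ with $a'$ heavy, and let $m=(S_{a'}+S_{g'})/2$. If $\rho\{a:S_a\ge m\}\ge1/2$, then the terms with $g=g'$ give $G\ge\phi(Z/2)/(4V)$. Otherwise $\mu\{g:S_g<m\}\ge1/4$. Since $\rho_{a'}\ge1/(4V)$, the terms with $a=a'$ then give $G\ge\phi(Z/2)/(16V)$.

Because $\phi(x)/x$ is nondecreasing for $x>0$ and $\Lambda\ge h$, we have $\phi(\Lambda/8)\ge\Lambda/128$. Hence
$$\mathbb E[G/4]\ge2^{-13}\Lambda P/V .$$

*Step 2: The overshoot.* Let $N$ be the error of the alarm, so that $|\tilde Z(t)-Z(t)|\le2N$ for all $t\le\bar\tau$. Since $\tilde Z(\sigma-1)<\Lambda/2$ and $\Lambda\ge4$,
$$Z(\sigma)\le Z(\sigma-1)+1\le3\Lambda/4+2N .$$
Thus $\omega\le2(N-\Lambda/8)_+$, and Lemma 4.2 gives
$$\mathbb E\omega\le\frac\Lambda4\int_1^\infty\delta_0^x\,dx\le\frac{\Lambda\delta_0}4 .$$

Recall that the path $Z(\cdot)$ is deterministic. If it never exceeds $\Lambda$ up to time $\bar\tau$, then $\omega=0$. Otherwise, on the event $\{N\le\Lambda/8\}$, the estimate $\tilde Z$ reaches $\Lambda/2$ by time $\bar\tau$. On that event $\tilde Z(\sigma)\ge\Lambda/2$, and so $Z(\sigma)\ge\Lambda/4$. Hence $P\ge1-\delta_0\ge1/2$.

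In both cases, $2\mathbb E\omega\le\Lambda\delta_0P=2^{-14}\Lambda P/V$. Together with Step 1, this proves the first claim.

*Step 3: Early endings.* If $N\le\Lambda/8$ and $\sigma<\bar\tau$, then $\tilde Z(\sigma)\ge\Lambda/2$, and so $Z(\sigma)\ge\Lambda/4$. Therefore $1/2\le\Pr\{N\le\Lambda/8\}\le P+\Pr\{\sigma=\bar\tau\}$. □

## G PROOF OF THEOREM 4.1

### G.1 Proof of (8)

Let $k^*$ be a best arm and $g^*$ its group. Sums below run over the episodes. There are at most $T$ episodes, so the conditional bounds can be added by the tower property.

*Inside the best group.* In each episode, $\nu_{g^*}$ is updated with probability $1/(2V)$, independently of $\sigma$. An update changes $\ln\nu_{g^*}(k^*)$ by $\lambda(S_{g^*}-L_{k^*})$. The total change is at most $\ln K$, so
$$\mathbb E\sum(S_{g^*}-L_{k^*})\le2V\ln K/\lambda .$$

*Across groups.* The sum of $\ln(p^+_{g^*}/p_{g^*})$ is at most $\ln(K/|\mathcal K_{g^*}|)$. The partition is random and $k^*$ is fixed, so by (3) its expectation is at most $6u\ln K$. Lemmas 4.5 and 4.6 now bound the expected loss in excess of arm $k^*$ by
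$$1200\,uVh\ln K+\frac{4\Lambda}K+\frac T{2h}+\sqrt{VT\ln K}-\frac{2^{-14}\Lambda}V\,\mathbb E\sum P .$$
Here $\Lambda/K\le uVh$.

*Switching costs.* The first episode costs $M\beta_1$, and each later episode costs at most $b$. At most $\lceil T/\tau\rceil$ episodes have $\sigma=\bar\tau$. By Lemma 4.6 and $b\le M\beta_1$, the expected switching cost is at most
$$3M\beta_1+2bT/\tau+2b\,\mathbb E\sum P .$$
If $\Lambda\ge2^{15}Vb$, the two terms involving $P$ have a nonpositive sum. If $\tau\le\Lambda/8$, then $Z\le\tau<\Lambda/4$, so $P=0$.

*Feedback costs.* The event $\{\sigma\ge t\}$ is independent of $U$ and of both probes' coins for slot $t$. The expected number of purchases is therefore at most $\bar q\,\mathbb E\sum\sigma=\bar qT$.

Adding these bounds proves (8). □

### G.2 Choosing the Parameters

If $T<V\ln K$, never switching and never buying has regret at most $M\beta_1+T\le M\beta_1+\sqrt{VT\ln K}$. We may thus assume $T\ge V\ln K$, so that $V\ln K\le\sqrt{VT\ln K}$. We give one tuning for each option in (5), and OLAA uses the one with the smaller bound.

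*First option.* Take $\tau=\big\lceil\sqrt{(1+b)T/(uV\ln K)}\big\rceil$ and $\Lambda=h=8\tau$. Neither probe buys anything, and (8) gives
$$R^{\rm OLAA}\le C\big(M\beta_1+\sqrt{VT\ln K}+\sqrt{Vb\,uT\ln K}\big).\tag{11}$$
By (3), this implies the first option.

*Second option.* If $\beta_2\Gamma>Vb$, then (11) implies the second option as well. Otherwise, put $\zeta=\sqrt{b\beta_2\Gamma/V}$ and take
$$h=\max\Big\{4,\ 2^{17}\gamma b,\ \sqrt{\frac{(1+\zeta)T}{uV\ln K}}\Big\},\qquad\tau=\Big\lceil\frac{bh}\zeta\Big\rceil,\qquad\Lambda=\begin{cases}h&\text{if }K/M\le\ln(eT),\\Vh&\text{otherwise.}\end{cases}$$
In the first case for $\Lambda$, we have $V\le4\gamma$. Since $\gamma\ge1$, both cases satisfy $\Lambda\ge2^{15}Vb$.

The alarm's rate is at most $C\tau\ln K/\Lambda^2$. In the first case there is no audit. In the second case, the audit's average rate is at most
$$\frac1\Lambda\int_h^\Lambda\frac{C\tau\ln(KT)}{y^2}\,dy\le\frac{C\tau\ln(KT)}{Vh^2},$$
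and $\ln(KT)\le\ln(eT)\ln K=\Gamma$. In both cases, therefore, $\bar q\le C\tau\Gamma/(Vh^2)$.

Since $\zeta\le b$, we have $\tau\le2bh/\zeta$. It follows that $bT/\tau+\beta_2\bar qT\le C\zeta T/h$. Substituting into (8),
$$R^{\rm OLAA}\le C\Big(M\beta_1+\sqrt{VT\ln K}+Vb\Gamma+\sqrt{V\zeta\,uT\ln K}\Big).$$
Finally, $V\zeta=\sqrt{Vb\beta_2\Gamma}$ and $Vb\le8B$, which gives the second option. □

## H PROOF OF LEMMA 4.7

Let $d=\lceil(\beta_2^2T/\ln K)^{1/3}\rceil$. It suffices to attain regret
$$C\big(M\beta_1+\beta_1\ln K+\sqrt{dT\ln K}+\beta_2T/d\big).\tag{12}$$
If $d\ln K>T$, never switching and never buying does so. Assume $d\ln K\le T$.

*The algorithm.* Divide time into $n=\lceil T/d\rceil\le2T/d$ blocks of $d$ slots, padding the last block with zero losses. As in the algorithm ROCF of [15], sample one uniformly random slot per block and buy its loss vector $\hat l$. Set
$$h=\max\{2,\ \beta_1/d,\ \sqrt{n/\ln K}\},\qquad\eta=1/(42h).$$

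Keep vectors $x,y\in\mathbb R^K$, initially zero. Let $p_k\propto e^{-\eta y_k}$ and $r_k=x_k-\langle p,x\rangle$. Every block will start with $\max_k|r_k|\le h$.

Hold two independent samples $i,j\sim p$ among the $M$ arms. For the whole block, activate $i$ with probability $\frac12-\frac{r_i-r_j}{4h}$, and $j$ otherwise. Arm $k$ is then active with probability $p_k(1-r_k/(2h))$.

After the block, add $\hat l$ to $x$. Then, while $\max_k|r_k|>h$, make a *transfer*: choose a maximizing $k$, let $s=\operatorname{sign}(r_k)$, subtract $s$ from $x_k$ and add $s$ to $y_k$. Whenever $p$ changes, update $i$ and $j$ by independent maximal couplings, in the manner of lazy sampling [12]. Each change of $i$ or $j$ needs at most one load.

*The potential.* Condition on the sampled slots. Then $x$ and $y$ evolve deterministically, and $i,j$ remain independent with law $p$. Let $v=\sum_kp_kr_k^2$ and
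$$\Psi=-\frac1\eta\ln\Big(\frac1K\sum_ke^{-\eta y_k}\Big)+\langle p,x\rangle-\frac v{4h}.$$
Adding $\hat l$ to $x$ changes $\Psi$ by
$$\sum_kp_k\Big(1-\frac{r_k}{2h}\Big)\hat l_k-\frac{\mathrm{Var}_p(\hat l)}{4h}.$$
This is at least the expected sampled loss of the active arm minus $1/(16h)$.

*Transfers pay for loads.* After $\hat l$ is added, the range of the coordinates of $x$ is at most $2h+1\le3h$. A transfer moves an extreme coordinate inward, so all $|r_k|$ stay at most $3h$.

Perform a transfer continuously, with parameter $\theta\in[0,1]$. Then
$$\frac{d(sr_k)}{d\theta}=-(1-p_k)+\eta p_kr_k\ge-1,$$
so $sr_k\ge h-1\ge h/2$ throughout. Differentiating $\Psi$ gives
$$\frac{d\Psi}{d\theta}=sp_k\Big(\frac{r_k}{2h}-\eta r_k+\frac\eta{4h}(r_k^2-v)\Big)\ge p_k\Big(\frac14-3\eta h-\frac94\eta h\Big)=\frac{p_k}8 .$$
Meanwhile, $p$ moves in total variation at speed $\eta p_k(1-p_k)$. Since $2\eta\beta_1/d\le1/21<1/8$, the increase in $\Psi$ is at least $\beta_1/d$ times the expected number of loads.

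The loop terminates, because it can visit only finitely many states and $\Psi$ strictly increases.

*Conclusion.* Initially $\Psi=0$. At the end, for every arm $k$,
$$\Psi\le x_k+y_k+h+\frac{\ln K}\eta\le\sum_{\text{blocks}}\hat l_k+43h\ln K .$$
The active arm of a block is independent of that block's sampled slot, and $d\hat l$ is an unbiased estimate of the block's loss vector. Multiplying by $d$ and averaging over the sampled slots bounds the regret by
$$M\beta_1+43dh\ln K+\frac{dn}{16h}+\beta_2n .$$
With our choice of $h$, and since $d\ln K\le\sqrt{dT\ln K}$, this is at most (12). □
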